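# Confidence-Based Rejection Needs Nearly One Feature per Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can abstain by thresholding the magnitude of its score or by consulting a separate rejection function. We ask how many features the first method needs to reproduce all affine classifier–rejector pairs, when the features may be designed freely for the data. For every set of $n$ points whose largest and smallest distances have ratio $\Delta$, we prove that it needs $n/\Delta^2$ features, up to logarithmic factors. With kernels, it needs squared norm $n/\Delta$, again up to logarithmic factors. Both exponents of $\Delta$ are optimal. On the Boolean cube $\{0,1\}^d$, the number of features needed is $2^d/d^{\Theta(1)}$, nearly that of a lookup table. This holds even when the classifier and the rejector are parallel and have polynomially bounded integer weights. For such parallel pairs on all of $\mathbb R^d$, we also determine the least worst-case excess rejection loss attainable with finitely many features.

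**Keywords:** abstention, confidence thresholds, dimension complexity, kernel lower bounds

## 1 Introduction

In classification with rejection, a learner may decline to predict at a fixed cost. The optimal rule rejects when the conditional probability of the label is near one half [Chow, 1970]. Many algorithms therefore learn one score and reject when its magnitude is small [Bartlett and Wegkamp, 2008, Yuan and Wegkamp, 2010].

Cortes et al. [2024] instead learn a classifier $h$ together with a rejector $r$. Their Figure 2 motivates this choice with a line divided into three consecutive parts: one to be rejected, one negative and one positive. Two affine functions describe this rule, while no single thresholded affine score does. They also observe that quadratic rejectors capture all affine confidence rules. Mao et al. [2024] give a related example against linear score-based abstention.

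These examples keep the features of the score fixed. They leave open whether confidence-based rejection can catch up by using a few more features, as rejectors do in the other direction. We show that on every data set of moderate spread it needs almost as many features as there are points.

The analogous question for binary classifiers concerns dimension complexity, or sign rank [Ben-David et al., 2002, Forster, 2002]. A version with several thresholds was considered by Pezeshkpour et al. [2018]. The strongest earlier result we know that bears on our question is the $2^{\Omega(d)}$ sign-rank bound of Bun and Juvekar [2026] for intersections of two halfspaces. It gives an exponential bound for general pairs, whose positive region is such an intersection. However, sign rank cannot explain the example of Cortes et al. When $h$ and $r$ are parallel, each decision region is described by a quadratic inequality, so its sign rank is $O(d^2)$.

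Our lower bounds use only parallel pairs. They hold on every point set, and on the cube they come within a factor $\mathrm{poly}(d)$ of the trivial upper bound $2^d$. The main difficulty is that a score may be arbitrarily large on accepted points, which defeats the usual bounds for low-rank approximation. We overcome it by partitioning the data into thin random spherical shells. This expresses the score at a point through its values on the rejected side, where it is bounded.

Section 2 defines the problem. Section 3 proves the bound on the number of features, and Section 4 treats kernels and the cube. Section 5 gives constructions showing that the bounds are sharp. Section 6 studies the excess rejection loss.

## 2 Learning problem

A pair $(h,r)$ rejects $x$ if $r(x)\le0$ and otherwise predicts $\operatorname{sgn}h(x)$, with $\operatorname{sgn}0=+1$. Its *decision function* is $f=1_{r>0}\operatorname{sgn}h$. A mistake costs $1$ and a rejection costs $c\in(0,\frac12)$. The *parallel pair* with parameters $(a,b)\in\mathbb R^d\times\mathbb R$ is
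$$r(x)=a\cdot x-b,\qquad h(x)=r(x)-3 .$$
The constant $3$ only fixes the scale. A distribution is *generated* by the pair if the label is $f(x)$ on accepted points and a fair coin on rejected points. The pair is then Bayes optimal, and any other decision at any point has strictly larger conditional loss.

Until Section 6, $X\subset\mathbb R^d$ is a set of $n\ge2$ points. Its *spread* $\Delta$ is the ratio of its diameter to its smallest distance. For the lower bounds we translate and scale $X$ so that $0\in X$ and the smallest distance is $1$. Logarithms are natural unless a base is given, and $C$ denotes absolute constants.

### 2.1 Confidence-based rejection model

A *confidence rule* $(g,\gamma)$, with $\gamma\ge0$, rejects if $|g(x)|\le\gamma$ and otherwise predicts $\operatorname{sgn}g(x)$. A linear space $V\subseteq\mathbb R^X$ *emulates* a pair if some confidence rule with $g\in V$ makes the same decisions on $X$. Let $\operatorname{cdim}(X)$ be the least dimension of a space that emulates every affine pair. Clearly $\operatorname{cdim}(X)\le n$. Adding the constants to $V$ also covers asymmetric thresholds, and hence plug-in rules with any monotone link.

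To measure approximate emulation, define
$$I(t)=\begin{cases}[-1,1]&t\le-1,\\(-\infty,-1]&1\le t\le2,\\ [1,\infty)&t\ge4,\\ \mathbb R&\text{otherwise,}\end{cases}\qquad \mathcal E_V(a,b)=\min_{g\in V}\sum_{x\in X}\operatorname{dist}\big(g(x),I(a\cdot x-b)\big)^2 .$$
If $V$ emulates the parallel pair $(a,b)$, then $\mathcal E_V(a,b)=0$. To see this, divide $g$ by $\gamma$, or multiply it by a large constant when $\gamma=0$. Only finitely many patterns of intervals occur as $(a,b)$ varies, so minimizers can be chosen measurably.

## 3 Theoretical analysis

We first state the lower bound, then give two lemmas and combine them. We use the parameters
$$k=\lceil4\log n\rceil,\quad L=24k^2-4,\quad M=100k^{3/2},\quad J=1000k^2,\quad\sigma=100J\Delta,$$
and the interval of offsets $B_a=[\min_xa\cdot x-5,\ \max_xa\cdot x+L]$. For $a\sim\mathcal N(0,s^2\mathrm{Id})$, the standard bound on Gaussian maxima gives
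$$\mathbb E\big[\max_xa\cdot x-\min_xa\cdot x\big]\le2s\Delta\sqrt{2\log n}.\tag{1}$$

### 3.1 Dimension bound

**Theorem 1** *There is an absolute constant $C$ such that, for every $X$,*
$$\operatorname{cdim}(X)>D_0:=\frac{n}{C\,\Delta^2\log(2\Delta)\log^{5/2}n}.$$
*More precisely, suppose that $1\le\dim V\le D_0$. Let $a\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and let $\mathcal A\subseteq\mathbb R^d$ have probability at least $\frac12$. Then*
$$S:=\mathbb E_a\Big[1_{a\in\mathcal A}\int_{B_a}\mathcal E_V(a,b)\,db\Big]\ge\frac n{36}.\tag{2}$$

The theorem assumes nothing about the features. For example, $n$ independent standard Gaussian points in dimension at least $C\log n$ have bounded spread with high probability. They then require $\Omega(n/\log^{5/2}n)$ features, even if the features are chosen after seeing the points.

### 3.2 A test function

The first lemma provides a function that correlates with every admissible score and is almost orthogonal, on average, to its own random translates. It is a dual polynomial in the sense used for approximate degree [Sherstov, 2011]. Its proof is in Appendix A.

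**Lemma 2** *There is a function $\psi\colon\mathbb R\to[-1,1]$ with the following properties.*

1. *It equals $-1$ on $(1,2)$ and $+1$ on $(4,5)$. Elsewhere it vanishes outside $(-L,-1)$, and $\int_{-L}^{-1}|\psi|\le\frac12$.*
2. *Its autocorrelation $\Gamma(s)=\int\psi(t)\psi(t+s)\,dt$ satisfies $|\Gamma|\le3$. Moreover, $|\mathbb E\,\Gamma(\zeta)|\le e^{-k}$ for every Gaussian $\zeta$ with arbitrary mean and variance at least $M^2/3$.*

Put $\chi(t)=|\psi(t)|\operatorname{sgn}t$. By the first property, $\int\chi\ge\frac32$, and for all real $t$ and $s$,
$$\psi(t)\,s\ \ge\ \chi(t)-|\psi(t)|\operatorname{dist}(s,I(t)).\tag{3}$$

### 3.3 Linear relations on spherical shells

Let $V$ and $a$ be as in Theorem 1. Set $\ell=\lfloor\log_2\Delta^2\rfloor+1$ and $\epsilon=1/(4900\ell)$. Since $D_0\ge1$, taking $C$ large ensures that
$$\Delta^2\le n,\qquad e^{-k}\le\tfrac1{100},\qquad14J\le\epsilon n.\tag{4}$$

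The next lemma expresses $g(x)$ through values at points lying below $x$ in the direction $a$.

**Lemma 3** *There are measurable coefficients $\alpha_x(a)\in[0,1]$ and $\beta_{xz}(a)$, for $x,z\in X$, with $\beta_{xx}=0$, such that:*

1. *$\alpha_x(a)g(x)=\sum_z\beta_{xz}(a)g(z)$ for all $g\in V$;*
2. *$\beta_{xz}(a)=0$ unless $\frac J2\|x-z\|^2\le a\cdot(x-z)\le3J\|x-z\|^2$;*
3. *$\sum_zJ\|x-z\|^2\beta_{xz}(a)^2\le2\epsilon$;*
4. *$\sum_x\mathbb E_a\,\alpha_x(a)\ge0.9n$;*
5. *$\big|\mathbb E_a\big[\beta_{xz}(a)\beta_{x'z}(a)\,\Gamma(a\cdot(x-x'))\big]\big|\le7e^{-k}$ whenever $x\ne x'$.*

*Proof* For $v\in\mathbb R^d$ and $\tau>0$, let $q(z)=v\cdot z+\tau\|z\|^2$. Partition $X$ into *shells* according to the value of $\lfloor q\rfloor$. Let $P=P^{v,\tau}$ be the orthogonal projection of $\mathbb R^X$ onto the direct sum of the restrictions of $V$ to the shells. Then $Pg=g$ for $g\in V$, and $P_{xz}=0$ unless $x$ and $z$ share a shell. Also,
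$$\sum_zP_{xz}^2=P_{xx},\qquad\operatorname{tr}P\le\dim V\cdot\#\{\text{nonempty shells}\}.\tag{5}$$

Draw $u\sim\mathcal N(0,M^2\mathrm{Id})$ and $\tau$ uniform on $[J,2J]$, independently of each other and of $a$. Call $u$ *small* if $|u\cdot(x-z)|\le\frac J5\|x-z\|$ for all $x,z\in X$. Since $J/5=2M\sqrt k$, this fails with probability at most $n^2e^{-2k}\le e^{-k}$.

For the point $x$, we use the partition with
$$v=a+u-2\tau x,$$
so that the gradient of $q$ at $x$ is $a+u$. A similar point-dependent shift of random weights appears in Ta-Shma's [2015] proof of the isolation lemma. Let $G$ be the event that $u$ is small and $P_{xx}\le\epsilon$. Define
$$\alpha_x(a)=\mathbb E_{u,\tau}[1_G(1-P_{xx})],\qquad\beta_{xz}(a)=\mathbb E_{u,\tau}[1_GP_{xz}]\quad(z\ne x).$$
Property 1 follows from $Pg=g$.

*Properties 2 and 3.* Fix $z\ne x$ and put $\rho=\|x-z\|^2\ge1$. Expanding $q$ gives $q(z)-q(x)=\tau\rho-(a+u)\cdot(x-z)$. Thus $x$ and $z$ can share a shell only if
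$$|\tau\rho-(a+u)\cdot(x-z)|<1.\tag{6}$$
For small $u$, this implies $|\tau\rho-a\cdot(x-z)|\le1+J\rho/5$, which gives property 2. For fixed $a$ and $u$, condition (6) has probability at most $2/(J\rho)$ over $\tau$. By the Cauchy–Schwarz inequality,
$$\beta_{xz}(a)^2\le\frac2{J\rho}\,\mathbb E_{u,\tau}[1_GP_{xz}^2].$$
Multiplying by $J\rho$, summing over $z$ and using (5) gives property 3.

*Property 4.* Now let $a$ be random too. Given $\tau$, the vector $v$ has law $\mathcal N(-2\tau x,(\sigma^2+M^2)\mathrm{Id})$. By Pinsker's inequality, its total variation distance from the centered Gaussian with the same covariance is at most $\|2\tau x\|/(2\sigma)\le\frac1{50}$.

The centered law does not depend on $x$. The number of shells exceeds the range of $q$ on $X$ by at most $2$. By (1), its expectation under the centered law is at most
$$N:=C_1\Delta^2k^{5/2}$$
for an absolute constant $C_1$. For $C$ large, $\dim V\le\epsilon n/(50N)$. Hence (5) yields
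$$\sum_x\mathbb P_{a,u,\tau}\big[P^{a+u-2\tau x,\,\tau}_{xx}>\epsilon\big]\le\frac{N\dim V}{\epsilon}+\frac n{50}\le\frac n{25}.$$
It follows that $\sum_x\mathbb E\,\alpha_x\ge(1-\epsilon)(1-\frac1{25}-e^{-k})n\ge0.9n$.

*Property 5.* After averaging over $\tau$, we can write $\beta_{xz}(a)=\mathbb E_u[1_{u\text{ small}}F_{xz}(a+u)]$ with $|F_{xz}|\le1$. Let $u'$ be an independent copy of $u$. Removing the two smallness indicators changes the expectation in property 5 by at most $6e^{-k}$, and leaves
$$\mathbb E\big[F_{xz}(a+u)\,F_{x'z}(a+u')\,\Gamma(a\cdot(x-x'))\big].$$
Given $(a+u,a+u')$, the vector $a$ is Gaussian with covariance $(\sigma^{-2}+2M^{-2})^{-1}\mathrm{Id}$. Since $\sigma\ge M$ and $\|x-x'\|\ge1$, the conditional variance of $a\cdot(x-x')$ is at least $M^2/3$. By Lemma 2, the last display has absolute value at most $e^{-k}$. □

### 3.4 Proof of Theorem 1

It suffices to prove (2). For each $(a,b)$, let $g$ attain $\mathcal E_V(a,b)$. Put $r(x)=a\cdot x-b$ and
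$$\xi(x)=\operatorname{dist}\big(g(x),I(r(x))\big),\qquad Z_z=\sum_x\psi(r(x))\,\beta_{xz}(a).$$
Property 1 of Lemma 3 gives $\sum_x\alpha_x\psi(r(x))g(x)=\sum_zZ_zg(z)$.

If $Z_z\ne0$, property 2 provides a point $x$ with $r(x)<5$ and $r(z)\le r(x)-J/2$. Then $r(z)\le-1$, so $|g(z)|\le1+\xi(z)$. Together with (3), this gives
$$\sum_x\alpha_x\chi(r(x))\le\sum_z|Z_z|+\sum_z\big(|Z_z|+|\psi(r(z))|\big)\xi(z).\tag{7}$$
Every term vanishes for $b\notin B_a$. We integrate (7) over $b$, multiply by $1_{a\in\mathcal A}$ and take the expectation. By property 4, the left-hand side becomes at least $\frac32(0.9n-0.5n)=0.6n$.

To bound the right-hand side, write $Z_z=\sum_{i=0}^{\ell-1}Z_{z,i}$, where $Z_{z,i}$ collects the terms with $x$ in
$$X_{z,i}=\{x\in X:2^i\le\|x-z\|^2<2^{i+1}\}.$$
Since $\int\psi(r(x))\psi(r(x'))\,db=\Gamma(a\cdot(x-x'))$, property 5 gives
$$\mathbb E\int Z_{z,i}^2\,db\le3\sum_{x\in X_{z,i}}\mathbb E\,\beta_{xz}^2+7n^2e^{-k}.$$
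By property 3, the bound $e^{-k}\le n^{-4}$ and (4),
$$Q:=\sum_{z,i}J2^i\,\mathbb E\int Z_{z,i}^2\,db\le6\epsilon n+14J\Delta^2n^3e^{-k}\le7\epsilon n.$$

For fixed $a$, the function $Z_{z,i}$ is nonzero only when $b-a\cdot z\in[0,7J2^i]$. This follows from $b-a\cdot z=a\cdot(x-z)-r(x)$, property 2 and $L\le J$. Applying the Cauchy–Schwarz inequality twice,
$$\sum_z\mathbb E\int|Z_z|\,db\le\sum_{z,i}\Big(7J2^i\,\mathbb E\int Z_{z,i}^2\,db\Big)^{1/2}\le\sqrt{7n\ell Q}\le\frac n{10}.$$

Finally, $\sum_z\mathbb E\int Z_z^2\,db\le\ell Q\le n$ and $\sum_z\int\psi(r(z))^2\,db\le3n$. The last sum in (7) therefore contributes at most $(1+\sqrt3)\sqrt{nS}$. We obtain $0.6n\le0.1n+3\sqrt{nS}$, which gives $S\ge n/36$. □

## 4 Bounds for kernel-based hypotheses

A kernel may have infinitely many features. Its learning guarantees then depend on the norm of the score relative to the threshold. A lookup table achieves $(\kappa\Lambda/\gamma)^2\le4n$ in the notation below.

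**Theorem 4** *Let $\Phi$ map $X$ to a Hilbert space, with $\|\Phi(x)\|\le\kappa$, and let $\gamma>0$. Suppose that every parallel pair makes the same decisions as some rule $(w\cdot\Phi,\gamma)$ with $\|w\|\le\Lambda$. Then*
$$\Big(\frac{\kappa\Lambda}\gamma\Big)^2\ge\frac n{C\Delta\log^2n}.$$

*Proof* Draw $a\sim\mathcal N(0,M^2\mathrm{Id})$. We use only the following consequence of the assumption: for all $a$ in a set $\mathcal A$ of probability at least $\frac12$ and all $b\in B_a$, some $w$ with $\|w\|\le\Lambda$ satisfies $w\cdot\Phi(x)/\gamma\in I(a\cdot x-b)$ on $X$.

Put $Y=\sum_x\psi(a\cdot x-b)\Phi(x)$. By Lemma 2,
$$\mathbb E\int\|Y\|^2\,db\le\kappa^2(3n+n^2e^{-k})\le4\kappa^2n.$$
Inequality (3) and the Cauchy–Schwarz inequality give
$$\frac34n\le\frac\Lambda\gamma\,\mathbb E\int_{B_a}\|Y\|\,db\le\frac{2\kappa\Lambda}\gamma\sqrt{n\,\mathbb E|B_a|}.$$
By (1), $\mathbb E|B_a|\le C\Delta k^2$, which proves the claim. □

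The difficulty is not caused by pairs with tiny margins, as the next result shows.

**Corollary 5** *Let $X=\{0,1\}^d$ with $d\ge2$. Consider the affine pairs whose two functions have half-integer offsets and a common integer weight vector of norm at most $Cd^4$. Emulating these pairs requires*
$$\dim V\ge\frac{2^d}{Cd^{7/2}\log d}\qquad\text{and, for kernels,}\qquad\Big(\frac{\kappa\Lambda}\gamma\Big)^2\ge\frac{2^d}{Cd^{5/2}}.$$

*Proof* Here $\Delta=\sqrt d$ and $k=\Theta(d)$. In Theorem 1 and in the proof of Theorem 4, take $\mathcal A=\{a:\|a\|\le2\sigma\sqrt d\}$. This ball has radius $O(d^3)$ and probability at least $\frac34$ under both Gaussian laws.

Given $a\in\mathcal A$ and $b$, round the coordinates of $2da$ to integers and $2db$ to a half-integer. The resulting affine function $\tilde r$ satisfies $|\tilde r/(2d)-r|<1$ on $X$. Hence a normalized score emulating $(\tilde r-6d,\tilde r)$ takes its value at each $x$ in $I(r(x))$. Both arguments therefore apply. □

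The averaged bound (2) also limits kernel methods with no norm constraint, through the representer argument of Kamath et al. [2020].

**Corollary 6** *Fix a kernel $K$ and a sample size $m\le D_0-1$. Consider any algorithm that returns a score in the span of $1,K(x_1,\cdot),\dots,K(x_m,\cdot)$. For some distribution with uniform marginal on $X$, generated by a parallel pair, its expected excess risk for the squared hinge loss is at least $1/(C\Delta^2\log^{5/2}n)$.*

*Proof* The conditional excess of the loss $(1-yg(x))_+^2$ equals $(1-f(x)g(x))_+^2$ at accepted points and is at least $g(x)^2/2$ at rejected points. The excess risk is thus at least $\mathcal E_V(a,b)/(2n)$, where $V$ is the span in the statement.

The law of $V$ does not depend on $(a,b)$. Average (2) over the sample, with $\mathcal A=\mathbb R^d$. By (1), the measure on $(a,b)$ in (2) has total mass $\mathbb E|B_a|\le C\Delta^2k^{5/2}$. Some $(a,b)$ therefore has the stated expected excess risk. □

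## 5 Confidence-based constructions

We now show that the lower bounds are sharp. The constructions emulate all affine pairs, parallel or not. We use the following theorem of Garnaev and Gluskin [1984]. For $1\le D\le n$, there is a subspace $U\subseteq\mathbb R^n$ of dimension at most $D$ such that, for every $p\in\mathbb R^n$,
$$\min_{u\in U}\|p-u\|_\infty\le C\|p\|_2\sqrt{\log(en/D)/D}.\tag{8}$$

**Theorem 7**

1. *For $d\ge2$, $\operatorname{cdim}(\{0,1\}^d)\le C\,2^d\log d/\sqrt d$.*
2. *For each fixed $d$ and all large $m$, there is a set $X\subset\mathbb R^d$ of $n=m^d$ points with $\Delta\le2\sqrt d\,m$ and $\operatorname{cdim}(X)=O\big(n\,m^{-2d/(d+2)}\log^dn\big)$.*
3. *On $X=\{1,\dots,n\}$, some kernel emulates all affine pairs with $(\kappa\Lambda/\gamma)^2=O(\log^2n)$.*

*Proof* (1) A halfspace cuts $O(\sqrt d\,2^d)$ edges of the cube [O'Donnell, 2014]. A decision function $f$ therefore changes value on $O(\sqrt d\,2^d)$ edges, and its Fourier coefficients satisfy $\sum_T|T|\hat f(T)^2=O(\sqrt d)$. The part $p$ of $f$ of degree above $d/4$ thus has $\sum_xp(x)^2=O(2^d/\sqrt d)$.

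By (8), one space $U$ of dimension $O(2^d\log d/\sqrt d)$ approximates every such $p$ uniformly within $\frac14$. Add to $U$ the multilinear polynomials of degree at most $d/4$, which have dimension at most $e^{-d/8}2^d$, and use $\gamma=\frac12$.

(2) Constants in this part may depend on $d$. Divide $[0,1]^d$ into $m^d$ equal cells. From each cell, draw one point uniformly from the concentric cube of half the side length. This gives the stated spread.

Put $\omega=m^{-2d/(d+2)}$. A slab of width $4\omega$ contains $O(\omega n)$ points in expectation, and $\omega n=n^{d/(d+2)}$. Within the unit cube, every slab of width $2\omega$ lies in one of $\mathrm{poly}(m)$ fixed slabs of width $4\omega$. By the Chernoff and union bounds, we can choose $X$ so that every slab of width $2\omega$ contains $O(\omega n)$ points.

Without changing any decision, we may assume that $h$ and $r$ have unit gradients and are bounded in absolute value by $R=2\sqrt d$ on $X$. Let $T_j$ be the Chebyshev polynomial of degree $j$, and put
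$$g_0=\frac h{2R}\,T_j(1+r/R).$$
Then $|g_0|\le\frac12$ on rejected points and $fg_0\ge0$ on accepted points. For $t\ge0$ we have $T_j(1+t)\ge\frac12(1+\sqrt{2t})^j$. Hence some $j=O(\omega^{-1/2}\log m)$ gives $fg_0\ge2$ wherever $r\ge\omega$ and $|h|\ge\omega$.

The remaining accepted points lie in two slabs of width $2\omega$. Let $p$ equal $2f$ at these points and zero elsewhere, so that $\|p\|_2^2=O(\omega n)$. By (8), a fixed space of dimension $O(\omega n\log n)$ contains a vector $u$ with $\|p-u\|_\infty\le\frac14$. The rule $(g_0+u,1)$ emulates the pair. The total dimension is $O(j^d+\omega n\log n)$, which is the stated bound because $\omega^{-d/2}=\omega n$.

(3) Use the indicators of dyadic intervals as features. Each point lies in $O(\log n)$ of these intervals, and each decision function is a signed sum of $O(\log n)$ indicators. Take $g=f$ and $\gamma=\frac12$. □

Part 1 and Corollary 5 give $\operatorname{cdim}(\{0,1\}^d)=2^d/d^{\Theta(1)}$. Since $2d/(d+2)$ tends to $2$, part 2 shows that $\Delta^2$ in Theorem 1 cannot be replaced by a smaller power of $\Delta$, whatever the power of the logarithm. Part 3, where $\Delta=n-1$, shows the same for the factor $\Delta$ in Theorem 4.

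## 6 Excess rejection loss

We finally consider features that are fixed on all of $\mathbb R^d$ before the marginal is chosen. For a space $V$ of measurable functions, let $\operatorname{gap}(V)$ be the supremum, over distributions generated by parallel pairs, of the infimum excess rejection loss of confidence rules with scores in $V$.

**Theorem 8** *Every finite-dimensional $V$ satisfies*
$$\operatorname{gap}(V)\ge\theta:=\frac{c(1-2c)}{2(1-c)}.$$
*Equality holds for the polynomials of degree at most two.*

*Proof* Note that $\theta/(\frac12-c)+2\theta/c=1$.

For the lower bound, restrict to a line and write $V=\{w\cdot\phi\}$ with $\phi\colon\mathbb R\to\mathbb R^D$. Choose a subspace $W$ of least dimension for which $\Omega=\phi^{-1}(W)$ is uncountable. Choose $t$ with uncountably many points of $\Omega$ on each side.

Proper subspaces of $W$ have countable preimages. For any $s>D$, we can thus successively pick distinct points $z_1,\dots,z_s\in\Omega$ below $t$ so that any $\dim W$ of their feature vectors form a basis of $W$. There are finitely many such bases. So there is $H>0$ such that every rule $(w\cdot\phi,\gamma)$ rejecting at least $\dim W$ of these points satisfies $|w\cdot v|\le H\gamma\|v\|$ for all $v\in W$.

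By separability, there are points $t<x<x'$ in $\Omega$ with $\|\phi(x)-\phi(x')\|\le1/H$. The scores of such a rule at $x$ and $x'$ differ by at most $\gamma$, so it cannot predict $-1$ at $x$ and $+1$ at $x'$.

Take the parallel pair with $r(t)=0$ and $h(x')=0$. Put mass $\theta/c$ on each of $x$ and $x'$, and spread the remaining mass evenly over the $z_i$. A rule that does not decide both $x$ and $x'$ correctly has excess loss at least $\theta$. Any other rule accepts at least $s-D$ of the $z_i$, and has excess loss at least $(1-D/s)\theta$. Letting $s\to\infty$ proves the lower bound.

For the upper bound, let $p_0,p_-,p_+$ be the masses of the rejected, negative and positive regions. Consider the three rules
$$(h+\delta,\ 0),\qquad(1+\delta(h+\delta),\ 1),\qquad(-1+\delta hr,\ 1).$$
As $\delta\downarrow0$, their decisions converge pointwise, and their excess losses tend to $(\frac12-c)p_0$, $cp_-$ and $cp_+$ respectively. By the identity noted at the start, the smallest of these is at most $\theta$. □

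Thus, in the worst case, no finite number of features improves on a quadratic score.

## 7 Conclusion

We showed that better features cannot economically replace a separate rejector. On any point set of moderate spread, a confidence score needs nearly one feature per point to reproduce even parallel affine pairs, and our dependence on the spread is optimal.

Two questions remain. First, the exact power of $d$ in $\operatorname{cdim}(\{0,1\}^d)=2^d/d^{\Theta(1)}$ is open; up to logarithms, we place it between $\frac12$ and $\frac72$. Second, our quantitative bounds concern exact emulation and squared violations, whereas Theorem 8 gives a constant excess rejection loss with no control of the margin. We do not prove a constant excess rejection loss on the cube. Kamath et al. [2020] discuss obstacles from circuit complexity to related bounds for the zero-one loss.

## Appendix A Proof of Lemma 2

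Let $p$ be a polynomial of degree at most $k$. Write $\|p\|$ and $\|p\|_-$ for its maximum modulus on $[-L,4]$ and on $[-L,-2]$. The first interval has length $24k^2$, so Markov's inequality for polynomials gives $\|p'\|\le\|p\|/12$. Hence $\|p\|\le\|p\|_-+\frac12\|p\|$, and
$$|p(4)-p(1)|\le\tfrac14\|p\|\le\tfrac12\|p\|_-.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-L,-2]$, of total variation at most $\frac12$, such that $\mu=\delta_4-\delta_1-\nu$ annihilates all these polynomials.

Define $\psi(t)=\mu\big((t-1,t)\big)$, the convolution of $\mu$ with $1_{(0,1)}$. The first property is immediate, and $|\Gamma|\le\int\psi^2\le3$.

For the last claim, expand $e^{-i\lambda t}$ about the midpoint of $[-L,4]$. The measure $\mu$ annihilates the terms of degree below $k$, so
$$|\hat\psi(\lambda)|\le|\hat\mu(\lambda)|\le\frac52\,\frac{(12k^2|\lambda|)^k}{k!}\le\frac52(33k|\lambda|)^k.$$
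Let $\zeta$ have standard deviation $s\ge M/\sqrt3\ge55k^{3/2}$. Fourier inversion and the bound $(2k-1)!!\le k^k$ give
$$|\mathbb E\,\Gamma(\zeta)|\le\frac1{2\pi}\int|\hat\psi(\lambda)|^2e^{-s^2\lambda^2/2}\,d\lambda\le\frac{25}{4\sqrt{2\pi}\,s}\Big(\frac{33^2k^3}{s^2}\Big)^k\le0.36^k\le e^{-k}.\qquad\square$$
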